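# Online Repair of Finite-State Reactive Multi-Context Systems: The Competitive Ratio Is Infinite or at Most Cubic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive multi-context system (rMCS) that has no equilibrium at some time point can be kept running by suspending bridge rules or by skipping that time point. Such interventions affect later knowledge bases, so choosing them well may require knowing the future input. We ask how many more interventions a deterministic online strategy needs than an optimal choice made with hindsight. We answer this question for rMCSs with a finite number $N$ of reachable configurations of knowledge bases, assuming totally coherent contexts if skipping is not allowed. Either every strategy intervenes infinitely often on some stream for which finitely many interventions suffice, or one strategy intervenes at most $N^3(k+1)$ times on every stream for which $k$ interventions suffice. The bound is tight up to a constant factor, already for one storage context and two input atoms. Deciding which case holds is EXPTIME-complete for finite systems with one storage context. The bounds also apply to online problems given by complete weighted automata with $N$ states, all accepting, and weights in $\{0\}\cup[1,W]$: the largest finite competitive ratio is $\Theta(WN^3)$.

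**Keywords:** Multi-context systems, Stream reasoning, Inconsistency management, Competitive analysis, History-determinism

## 1. Introduction

Systems that reason continuously over sensor data and heterogeneous knowledge must cope with occasional conflicts between their sources. The reactive multi-context systems (rMCSs) of Brewka, Ellmauthaler, Gonçalves, Knorr, Leite and Pührer [8] are a general model of such systems. Their contexts are linked by bridge rules and agree on an equilibrium at each time point, and this equilibrium determines the next knowledge bases.

Consider the assisted living scenario of [8], in which one context records whether a stove is on. Suppose that the power switch sends a spurious signal. Nothing is inconsistent at that moment, but the record is now wrong, and it may conflict with every later reading of a power meter. Someone who inspects the whole stream afterwards can remove all these conflicts by discarding one signal. The running system must decide whether to discard the signal before it has seen any of the readings.

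**Inconsistency.** Two remedies for missing equilibria are proposed in [8, Section 4]. A *repair* removes selected bridge rules at selected time points. A *partial equilibria stream* leaves some time points undefined and keeps the knowledge bases unchanged there. Both exist under mild conditions, but the witnesses are extreme: remove every rule, or skip every time point. The existence results therefore do not say how much of the intended behavior can be preserved.

**Hindsight.** It is also observed in [8] that checking minimality of a repair requires the entire input stream, whereas a reactive system must make its repairs as the stream arrives. This raises a quantitative question that appears not to have been studied: *how much worse than the best repair is the best repair that can be made online?*

**Our Approach.** We count the time points at which the system intervenes, and compare a deterministic online strategy with the optimum on the same stream, as in competitive analysis [19]. The contexts may use arbitrary logics and management functions. We require that only a finite number $N$ of configurations of knowledge bases is reachable and, if skipping is not allowed, that the contexts are totally coherent. Under these assumptions, our contributions are as follows.

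- If some strategy intervenes finitely often whenever finitely many interventions suffice, then some strategy is $N^3$-competitive. Otherwise no strategy is competitive. The standard pumping argument gives only a bound exponential in $N$ (see Section 6.3).
- There are systems with one storage context whose competitive ratio is finite and at least $(1-o(1))N^3/64$. The same systems work for repairs and for partial equilibria streams.
- Intervening only when no equilibrium exists can destroy competitiveness altogether.
- For finite systems with one storage context, deciding whether the ratio is finite is EXPTIME-complete.

We also show that the first result fails if infinitely many configurations are reachable.

Section 2 recalls rMCSs and defines online strategies. Section 3 presents the upper bound, Section 4 the lower bounds, and Section 5 the complexity results. We discuss related work in Section 6 and conclude in Section 7. Proofs are given in the appendices.

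## 2. Reactive Multi-Context Systems and Online Repair

### 2.1. Components and Semantics

We recall the notions of [8]. An rMCS $M$ has finitely many contexts and input languages. Context $C_i$ comes with a function $\mathbf{acc}_i$, which maps a knowledge base to its set of acceptable belief sets, and a management function $\mathbf{mng}_i$, which applies a set of operations to a knowledge base. A *bridge rule* of $C_i$ has a head $op$ or $\mathbf{next}(op)$. Its body consists of context atoms $c{:}b$ and input atoms $s{::}b$, possibly preceded by $\mathbf{not}$.

A *configuration* $\mathsf K$ assigns a knowledge base $kb_i$ to each context, and a *belief state* $\mathsf B$ assigns a belief set $B_i$ to each context. An *input* $\mathsf I$ selects a subset of each input language. The rules of $C_i$ whose bodies hold in $\mathsf I$ and $\mathsf B$ yield two sets of operations: $\mathbf{app}^{next}_i(\mathsf I,\mathsf B)$ from heads with $\mathbf{next}$, and $\mathbf{app}^{now}_i(\mathsf I,\mathsf B)$ from the other heads. We call $\mathsf B$ an *equilibrium* given $\mathsf K$ and $\mathsf I$ if, for all $i$,

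$$B_i\in\mathbf{acc}_i\big(\mathbf{mng}_i(\mathbf{app}^{now}_i(\mathsf I,\mathsf B),kb_i)\big).$$

The next configuration $\mathbf{upd}_M(\mathsf K,\mathsf I,\mathsf B)$ has the components $\mathbf{mng}_i(\mathbf{app}^{next}_i(\mathsf I,\mathsf B),kb_i)$.

We write $br_M$ for the set of all bridge rules, and $M[R]$ for $M$ without the rules in $R$. A context is *totally coherent* if each of its knowledge bases has an acceptable belief set. Every rMCS below comes with a fixed initial configuration. It is *strongly consistent* if, from that configuration, every input stream admits a stream of equilibria.

Our examples and lower bounds need only the following systems.

**Definition 1 (Simple rMCS).** A *simple* rMCS has one input language and one storage context. Knowledge bases and belief sets are sets of *entries*, and $\mathbf{acc}(kb)=\{kb\}$. The operations are $\mathsf{set}(x)$, $\mathsf{rm}(x)$ and $\mathsf{add}(x)$ for entries $x$. The management function first replaces the knowledge base by the set of arguments of $\mathsf{set}$, if there are any, then removes the arguments of $\mathsf{rm}$, and finally adds those of $\mathsf{add}$. The system is *finite* if it has finitely many entries, input atoms and rules.

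### 2.2. Interventions and Strategies

**Definition 2 (Steps and Modes).** From a configuration $\mathsf K$ on an input $\mathsf I$,

- an *ordinary step* leads to $\mathbf{upd}_M(\mathsf K,\mathsf I,\mathsf B)$ for an equilibrium $\mathsf B$ of $M$;
- a *repair step* leads to $\mathbf{upd}_{M[R]}(\mathsf K,\mathsf I,\mathsf B)$ for a nonempty $R\subseteq br_M$ and an equilibrium $\mathsf B$ of $M[R]$;
- a *skip* leads to $\mathsf K$.

Repair steps and skips are *interventions*. Besides ordinary steps, the *repair mode* allows repair steps, the *partial mode* allows skips, and the *mixed mode* allows both. In the repair mode we always assume totally coherent contexts.

Sequences of steps in the first two modes are the repaired and the partial equilibria streams of [8], respectively. In every mode some step is always possible; in the repair mode, take $R=br_M$.

A *cost automaton* consists of a set $Q$ of states, an initial state $q_0$, an alphabet $\Sigma$, and transitions $(q,a,c,q')$ with cost $c\in\{0,1\}$. It must have at least one transition for each $q$ and $a$. Transitions of cost $0$ are *free*, and the others are *costly*.

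An rMCS and a mode determine a cost automaton. Its states are the configurations reachable in that mode, its letters are the inputs, its free transitions are the ordinary steps, and its costly transitions are the interventions. We put $N=|Q|$. If $N$ is finite, we identify inputs that induce the same transitions, so that $\Sigma$ is finite as well.

Input streams are now finite or infinite words. A *run* on $w$ is a path from $q_0$ labeled by $w$, and $\mathrm{opt}(w)\in\mathbb N\cup\{\infty\}$ is the least cost of a run on $w$.

**Definition 3 (Strategy).** A *strategy* $\sigma$ assigns a run to each finite word $u$, such that the run on $ua$ extends the run on $u$. We write $\sigma[u]$ for the last state of this run, and $\mathrm{cost}_\sigma(w)$ for the cost incurred on a finite or infinite word $w$. The strategy is

- *recovering* if $\mathrm{opt}(w)<\infty$ implies $\mathrm{cost}_\sigma(w)<\infty$ for all infinite $w$;
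- *$\alpha$-competitive* if there is a $\beta$ with $\mathrm{cost}_\sigma(w)\le\alpha\,\mathrm{opt}(w)+\beta$ for all finite $w$.

The *competitive ratio* of the system is the infimum of all $\alpha\ge1$ for which an $\alpha$-competitive strategy exists. It is infinite if there is no such $\alpha$.

Strategies are deterministic and may use unbounded memory. They choose the equilibria as well as the interventions.

### 2.3. Example Scenario

**Example 1.** We extend the stove example of [8] by a meter that reports $\mathrm{on}$ or $\mathrm{off}$. The initial knowledge base is empty, and the rules are

$$\begin{aligned}
\mathbf{next}(\mathsf{add}(\mathrm{pw}))&\leftarrow 1{::}\mathrm{switch},\ \mathbf{not}\ 1{:}\mathrm{pw}.\\
\mathbf{next}(\mathsf{rm}(\mathrm{pw}))&\leftarrow 1{::}\mathrm{switch},\ 1{:}\mathrm{pw}.\\
\mathsf{add}(\mathrm{clash})&\leftarrow 1{::}\mathrm{on},\ \mathbf{not}\ 1{:}\mathrm{pw},\ \mathbf{not}\ 1{:}\mathrm{clash}.\\
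\mathsf{add}(\mathrm{clash})&\leftarrow 1{::}\mathrm{off},\ 1{:}\mathrm{pw},\ \mathbf{not}\ 1{:}\mathrm{clash}.
\end{aligned}$$

There is no equilibrium when the meter contradicts the stored state. After the input $\{\mathrm{switch}\}$, both configurations can be reached at cost at most $1$. Now repeat forever the reading that contradicts the configuration chosen by the strategy. The strategy cannot change its configuration and intervenes forever, while $\mathrm{opt}\le1$. So the ratio is infinite in every mode.

**Example 2.** Add $1{::}\mathrm{switch}$ to the bodies of the last two rules. Consider the strategy that takes the ordinary step if there is one, and otherwise keeps its configuration by skipping or by removing all rules. Compare it with any run $\rho$. If the strategy intervenes and $\rho$ does not, then their configurations differ before the step and agree after it. They can come to differ again only when $\rho$ intervenes. The strategy is therefore $2$-competitive.

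## 3. Competitive Inconsistency Management

A recovering strategy comes with no bound on its cost. With finitely many configurations, however, it can always be replaced by a strategy that has a uniform bound.

**Theorem 1.** *Let $M$ be an rMCS with $N<\infty$ reachable configurations in one of the three modes. The following are equivalent:*

1. *$M$ has a recovering strategy.*
2. *$M$ has a finite competitive ratio.*
3. *$M$ has a strategy $\sigma^*$ with $\mathrm{cost}_{\sigma^*}(w)\le N^3(\mathrm{opt}(w)+1)$ for all $w$.*

*Moreover, $\sigma^*$ can be chosen to intervene at most $2N^3$ times in every time interval in which some run on the same stream does not intervene. The same statements hold for every cost automaton with $N$ states.*

In the rest of this section we fix a recovering strategy $\sigma$ and construct $\sigma^*$.

### 3.1. Types and Guides

The *type* of a finite word $u$ is the set $[u]$ of infinite words $w$ with $\mathrm{opt}(uw)<\infty$. If $\lambda=[u]$, then $[ua]$ depends only on $\lambda$ and $a$, and we denote it by $\lambda a$. Put $G_\lambda=\{\sigma[u]\mid[u]=\lambda\}$ and $n_\lambda=|G_\lambda|$.

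**Lemma 1.** *The sets $G_\lambda$ are pairwise disjoint. Hence there are finitely many types, and $\sum_\lambda n_\lambda\le N$.*

A transition on $a$ is *proper* if it leads from some $G_\lambda$ to $G_{\lambda a}$. All transitions taken by $\sigma$ are proper. The next lemma bounds the cost of pursuing a free path that is revealed online.

**Lemma 2.** *There is a function $\chi$ that maps each triple $(p,s,a)$, with $p,s\in G_\lambda$ for some $\lambda$, to a proper transition from $p$ on $a$, and that has the following property.*

*Let $(p_0,s_0,a_0),\dots,(p_k,s_k,a_k)$ be such triples. Suppose that, for all $i<k$, the transition $\chi(p_i,s_i,a_i)$ ends in $p_{i+1}$ and some free proper transition on $a_i$ leads from $s_i$ to $s_{i+1}$. Then the indices $i\le k$ for which $\chi(p_i,s_i,a_i)$ is costly have pairwise distinct pairs $(p_i,s_i)$.*

An optimal run is not revealed online and need not use proper transitions, so we need a substitute for it. A *node* is a pair $(q,\lambda)$ such that some word of type $\lambda$ has a run ending in $q$. For each free transition from $q$ to $q'$ on $a$, draw an edge labeled $a$ from the node $(q,\lambda)$ to the node $(q',\lambda a)$.

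Let $X_1,\dots,X_m$ be the strongly connected components of this graph, including the trivial ones, ordered so that no edge leads to a smaller index. Let $X_j^\lambda$ be the set of nodes of $X_j$ with second component $\lambda$.

**Lemma 3.** *For every $x\in X_j^\lambda$ there is a word $u_x$ of type $\lambda$ with the following property. If $v$ labels a path from $x$ inside $X_j$, then $\sigma$ takes only free transitions while reading the suffix $v$ of $u_xv$.*

We call the simulation of $\sigma$ after the fictitious history $u_x$ the *guide* for $x$. It moves online, and it pays nothing as long as some path from $x$ stays in the component of $x$.

### 3.2. The Strategy

**Definition 4 (Strategy $\sigma^*$).** The strategy works in consecutive *epochs*, each consisting of *stages* $1,\dots,m$. The *current type* is the type of the entire input read so far.

Suppose that stage $j$ begins at current type $\lambda$, and let $X_j^\lambda=\{x_1,\dots,x_r\}$. Put $Z_i=\{x_i\}$ for all $i$, and let $v$ be the empty word. While some $Z_i$ is nonempty, process the next letter $a$ as follows.

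1. Let $i$ be least with $Z_i\neq\emptyset$. From the current state $p$, take the transition $\chi(p,\sigma[u_{x_i}v],a)$.
2. For $h=1,\dots,r$ in this order, replace $Z_h$ by the set of $a$-successors of its elements that lie in $X_j$ and in none of the new sets $Z_1,\dots,Z_{h-1}$.
3. Append $a$ to $v$.

The stage ends when all $Z_i$ are empty. If $r=0$, it ends immediately.

The strategy starts in $\sigma[\varepsilon]$ and takes only proper transitions. Its state and all guides thus lie in the set $G_\mu$ of the current type $\mu$, so $\chi$ is applicable.

**Lemma 4.** *Every run on the input takes a costly transition in every completed epoch. The strategy $\sigma^*$ takes at most $N^3$ costly transitions in each epoch, completed or not.*

In particular, no epoch is empty, so $\sigma^*$ is well defined. Two features of the construction keep the bound cubic. Visiting the components in topological order makes one pass sufficient, even though a free path may cross many of them. Keeping the sets $Z_i$ disjoint avoids an additional factor for the number of types.

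## 4. Limits of Online Repair

### 4.1. Modeling Transition Systems

Let $\delta$ be a partial function from $Q\times\{\mathtt e,\mathtt f,\mathtt g,\mathtt k\}$ to $Q$, and let $q_0\in Q$. We identify the four letters with the four subsets of a two-element input language, and write $\langle a\rangle$ for the pair of input literals that holds exactly on input $a$. The simple rMCS $M_\delta$ has the entries $Q\cup\{\mathrm{clash}\}$, the initial knowledge base $\{q_0\}$, and one rule for each pair $(q,a)$:

$$\begin{aligned}
\mathbf{next}(\mathsf{set}(\delta(q,a)))&\leftarrow 1{:}q,\ \langle a\rangle. &&\text{if $\delta(q,a)$ is defined,}\\
\mathsf{add}(\mathrm{clash})&\leftarrow 1{:}q,\ \langle a\rangle,\ \mathbf{not}\ 1{:}\mathrm{clash}. &&\text{otherwise.}
\end{aligned}$$

**Lemma 5.** *Given $\{q\}$ and $a$, the system $M_\delta$ has exactly one equilibrium if $\delta(q,a)$ is defined, and none otherwise. In the first case, the ordinary step leads to $\{\delta(q,a)\}$. In every mode, some intervention leads to $\{q\}$, and every intervention leads to $\{q\}$ or $\{\delta(q,a)\}$.*

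An intervention with the same target as the ordinary step can be replaced by that step, so we ignore such interventions. Runs and strategies then have two options: *follow* $\delta$ for free where it is defined, or *stay* at cost $1$.

### 4.2. A Cubic Lower Bound

Let $n\ge4$ be even. We use a *ring* of states $c_0,\dots,c_{2n-1}$, with indices modulo $2n$, and a *detour* of states $d_1,\dots,d_{2n}$, where $d_{2n+1}$ stands for $c_0$. The initial state is $c_1$. Let $M_n=M_\delta$ for the following function $\delta$, which is undefined in all cases not listed.

| Input | On the ring | On the detour |
|---|---|---|
| $\mathtt f$ | $c_i\to c_{i+1}$ for $i\ne n$ | $d_j\to d_{j+1}$ for odd $j$ |
| $\mathtt g$ | $c_i\to c_{i+1}$ for $i\ne 0$ | $d_j\to d_{j+1}$ for even $j$ |
| $\mathtt e$ | $c_2\to c_1$, and $c_i\to c_{i+1}$ for $i\ne2$ | $d_j\to d_{j+1}$ for all $j$ |
| $\mathtt k$ | $c_1\to d_1$, and $c_i\to c_i$ for $i\ne1$ | $d_j\to d_j$ for all $j$ |

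**Theorem 2.** *For even $n\ge4$, the finite simple rMCS $M_n$ has $N=4n$ reachable configurations. In each mode, its competitive ratio is finite and at least $n(n-1)^2$.*

The three factors have separate causes. With one intervention, a run can reach any of $n/2$ positions on the ring, and the strategy can be sent through the detour once for each of them. The detour has $2n$ states. Finally, the strategy can be held at almost each of these states for $n-1$ inputs, all of which are free for the runs on the ring.

Theorems 1 and 2 extend to interventions of different severity.

**Corollary 1.** *Let the costly transitions of a cost automaton with $N$ states carry weights in $[1,W]$, and let the cost of a run be its total weight. Then the competitive ratio is infinite or at most $WN^3$, and which case holds does not depend on the weights. For every $W\ge1$ and even $n\ge4$, some such automaton with $4n$ states has a finite ratio of at least $Wn(n-1)^2$.*

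For example, if $br_M$ is finite and a repair step is charged the number of rules it removes, the upper bound applies with $W=|br_M|$.

### 4.3. Eager Strategies and Infinitely Many Configurations

Call a strategy *eager* if it intervenes only when no equilibrium exists. For partial equilibria streams, this restriction is suggested as an option at the end of [8, Section 4]. It can make the difference between the two cases of Theorem 1.

**Proposition 1.** *For even $n\ge18$, no eager strategy for $M_n$ is recovering, in any mode.*

The assumption that $N$ is finite cannot be dropped from Theorem 1.

**Proposition 2.** *There is a simple rMCS with infinitely many rules and reachable configurations such that, in each mode, some strategy is recovering, but every strategy has unbounded cost on the finite streams $w$ with $\mathrm{opt}(w)\le1$.*

## 5. Complexity

Regard a cost automaton as a co-Büchi automaton, in which a run is accepting if it has finitely many costly transitions. A recovering strategy is then exactly a witness that this automaton is *history-deterministic*. History-determinism of co-Büchi automata is decidable in polynomial time [17, 18]. By Theorem 1, so is finiteness of the competitive ratio of an explicitly given cost automaton. An rMCS, however, can describe exponentially many configurations.

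**Theorem 3.** *In each mode, deciding whether a finite simple rMCS has a finite competitive ratio is EXPTIME-complete. Hardness holds even for strongly consistent systems. Membership holds for every class of rMCSs whose cost automata are finite and computable in exponential time.*

Thus the problem remains hard even when, with hindsight, no intervention is ever needed.

## 6. Related Work

### 6.1. Multi-Context Systems

Repairs and partial equilibria streams are due to Brewka et al. [8], who build on the diagnoses of Eiter et al. [12] for static systems. Gonçalves, Knorr and Leite [15] propose criteria of minimal change for selecting among evolving equilibria. These works do not bound the loss caused by deciding online.

### 6.2. Finite-State Online Problems

Borodin, Linial and Saks [7] show that the optimal deterministic ratio for metrical task systems with $N$ states is $2N-1$. There, an algorithm can move to any state at any time. An rMCS can reach a configuration only if the input permits it, and Example 1 and Theorem 2 show the consequences.

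Aminof, Kupferman and Lampert [2] model online problems by weighted automata. For ratios above $1$, their decision procedures concern algorithms whose memory is fixed in advance. Hunter, Pérez and Raskin [16] study regret without a memory bound for several payoff functions on infinite words. Filiot et al. [14] show that the existence of a strategy with bounded *additive* regret is decidable in exponential time for max-plus automata. Corollary 1 concerns the *multiplicative* question without a memory bound, for complete automata with nonnegative weights in which all states accept. To our knowledge, no polynomial bound on the ratio was known in this setting.

### 6.3. History-Determinism

Colcombet [10] introduced history-determinism for cost automata, allowing the online cost to be bounded by an arbitrary function of the optimum. Bojańczyk [5] replaces a boundedness requirement by an $\omega$-regular winning condition, and recovers a bound by pumping a finite-memory strategy. That method also yields the equivalence of items 1 and 2 in Theorem 1. However, the resulting bound grows with the memory of the strategy, and Kuperberg and Skrzypczak [17] show that co-Büchi automata can require exponential memory.

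The techniques closest to ours are those of [17], of Boker et al. [6], and of Lehtinen and Prakash [18]. Lemma 1 is a standard observation in that line of work. Lemma 2 is a counting version of its one-token games, and Lemma 3 is a variant of what [18] calls safe coverage. The idea of pursuing simulated free paths in turn also comes from there. Our contribution is the schedule of Definition 4, its cubic bound against arbitrary runs, and the matching lower bound.

### 6.4. Repair of Words and Runtime Enforcement

Benedikt, Puppis and Riveros [3, 4] study streaming repair of words into regular languages. They ask for a uniform bound on the number of edits, or for the worst-case cost per letter, whereas we compare with the optimum on each individual word. Skips also resemble the suppression of events in runtime enforcement [1]. By Lemma 5, Theorem 2 is a lower bound for suppression against a deterministic safety automaton over four letters.

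## 7. Conclusions

We have compared online repair of rMCSs with repair made with hindsight. With $N$ reachable configurations, and totally coherent contexts in the repair mode, the deterministic competitive ratio is infinite or at most $N^3$, and the exponent is optimal. The upper bound does not depend on the logics of the contexts or on the number of equilibria. Attaining a finite ratio may require interventions at time points at which the system is consistent.

Several questions remain. The leading constant of the worst finite ratio lies between $1/64$ and $1$. Our lower bound adapts the input to the strategy, so it does not cover randomized strategies against a stream fixed in advance. Finally, the contrast between Examples 1 and 2 suggests looking for syntactic conditions on bridge rules that guarantee a small ratio.

## Appendix A. Proofs for Competitive Inconsistency Management

**Proof of Lemma 1.** Let $L(q)$ be the set of infinite words that label a path of finite cost from $q$. Such a path from $\sigma[u]$ can be appended to the run of $\sigma$ on $u$, so $L(\sigma[u])\subseteq[u]$. Conversely, if $w\in[u]$, then $\sigma$ has finite cost on $uw$ because it is recovering, so $w\in L(\sigma[u])$. Thus every $p\in G_\lambda$ satisfies $L(p)=\lambda$. The sets $G_\lambda$ are therefore disjoint, and each is a nonempty subset of $Q$. ∎

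**Proof of Lemma 2.** Consider the following game on the pairs $(p,s)\in\bigcup_\lambda G_\lambda\times G_\lambda$. In each round:

1. the opponent names a letter $a$;
2. the pursuer takes a proper transition on $a$ from $p$;
3. the opponent takes a free proper transition on $a$ from $s$, and loses if there is none.

The two targets form the next pair. The pursuer wins an infinite play if she takes finitely many costly transitions.

She wins from every pair $(p,s)\in G_\lambda\times G_\lambda$. Indeed, she can choose $u$ with $[u]=\lambda$ and $\sigma[u]=p$, and play as $\sigma$ does after $u$. In an infinite play, the word $w$ named by the opponent labels a free path from $s$. Hence $w\in L(s)=\lambda=[u]$, and $\sigma$ has finite cost on $uw$.

This is a finite parity game with two priorities. In a parity game, each player has one positional strategy that wins from all positions from which that player can win [11, 13]. Let $\chi$ be such a strategy for the pursuer.

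Suppose that a sequence as in the lemma has $(p_i,s_i)=(p_j,s_j)$ with $i<j$, and that $\chi(p_i,s_i,a_i)$ is costly. Starting from this pair, the opponent can repeat rounds $i,\dots,j-1$ forever and defeat $\chi$. This is a contradiction. ∎

**Proof of Lemma 3.** Let $x=(q,\lambda)$, and let $U$ be the set of words of type $\lambda$ that have a run ending in $q$. This set is nonempty because $x$ is a node.

Suppose that no word in $U$ has the required property. For each $u\in U$ there is then a word $v$, labeling a path from $x$ inside $X_j$, such that $\sigma$ pays while reading the suffix $v$ of $uv$. As $X_j$ is strongly connected, the path can be continued back to $x$ along some word $v'$. Then $vv'$ labels a free path from $q$ to $q$, and $uvv'\in U$.

Iterating from any $u\in U$ gives an infinite word on which $\sigma$ pays infinitely often. This word has a run that is free after $u$, which contradicts the assumption that $\sigma$ is recovering. ∎

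**Proof of Lemma 4.** By induction on $v$, the following hold throughout stage $j$.

- (a) The sets $Z_i$ are pairwise disjoint subsets of $X_j^\mu$, where $\mu$ is the current type. A set that is empty remains empty.
- (b) Their union is the set of endpoints of the paths inside $X_j$ that start in $\{x_1,\dots,x_r\}$ and are labeled $v$.
- (c) If $Z_i\ne\emptyset$, then $v$ labels a path from $x_i$ inside $X_j$. By Lemma 3, the guide for $x_i$ has then taken only free proper transitions during this stage.

*Every run pays in a completed epoch.* At each moment, a run $\rho$ determines a node, consisting of its state and the current type. Suppose that $\rho$ is free throughout a completed epoch. Its nodes then follow edges, so their component index never decreases.

We show by induction that the index exceeds $j$ at the end of stage $j$. At the start of stage $j$ it is at least $j$. If it equals $j$ at the end, then the node was one of $x_1,\dots,x_r$ at the start and has remained in $X_j$. By (b), some $Z_i$ is nonempty at the end of the stage, which is impossible. After stage $m$ the index therefore exceeds $m$, a contradiction.

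*The strategy pays at most $N^3$ per epoch.* In stage $j$, call the steps at which index $i$ is selected the $i$-th *pursuit*. These steps are consecutive by (a). After each of them, except possibly the last, $Z_i$ is still nonempty. By (c), Lemma 2 thus applies to every finite initial part of a pursuit. Hence, for each type $\mu$, a pursuit has at most $n_\mu^2$ costly steps that begin at current type $\mu$.

Consider the first moment of stage $j$ at which the current type is $\mu$, if there is one. If the $i$-th pursuit has any step that begins at type $\mu$, then $Z_i$ is nonempty at that moment. By (a), this holds for at most $|X_j^\mu|$ indices $i$. There are at most $N$ nodes of type $\mu$ in all components together. By Lemma 1, the cost of the epoch is therefore at most

$$\sum_\mu n_\mu^2\sum_{j=1}^m|X_j^\mu|\ \le\ N\sum_\mu n_\mu^2\ \le\ N^3.\qquad∎$$

**Proof of Theorem 1.** Item 3 implies item 2 by definition. If $\mathrm{opt}(w)$ is finite for an infinite word $w$, then it bounds the optimum of every prefix of $w$. A competitive strategy thus has finite cost on $w$, so item 2 implies item 1.

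Assume item 1 and take $\sigma^*$ from Definition 4. By Lemma 4, at most $\mathrm{opt}(w)$ epochs are completed on $w$. There is at most one further epoch, and each costs at most $N^3$. This proves item 3.

An interval in which some run is free contains no completed epoch. It therefore meets at most two epochs, which gives the bound $2N^3$. The entire argument used only the cost automaton. ∎

## Appendix B. Proofs for Limits of Online Repair

**Proof of Lemma 5.** Given $\{q\}$ and $a$, the belief set of any equilibrium of $M_\delta[R]$ is $\{q\}$ or $\{q,\mathrm{clash}\}$. So only the rule $r$ for the pair $(q,a)$ can be applicable.

If $\delta(q,a)$ is defined, the unique equilibrium is $\{q\}$. The next knowledge base is $\{\delta(q,a)\}$ if $r\notin R$, and $\{q\}$ if $r\in R$.

If $\delta(q,a)$ is undefined and $r\notin R$, then $\mathrm{clash}$ is added exactly when it is not believed, so there is no equilibrium. If it is undefined and $r\in R$, the unique equilibrium is $\{q\}$ and the knowledge base is unchanged.

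Finally, a skip leads to $\{q\}$ by definition. ∎

**Proof of Theorem 2.** All $4n$ states are reachable. We use three facts that can be read off the table.

- (i) The only self-loops of $\delta$ are on $\mathtt k$, and every other simple cycle passes through $c_1$.
- (ii) The state $c_1$ is entered only from $c_0$, or from $c_2$ on $\mathtt e$.
- (iii) Every nonempty $\delta$-path from $c_1$ to $c_1$ reads $\mathtt e$, or reads both $\mathtt f$ and $\mathtt g$.

*The ratio is finite.* By Theorem 1, it suffices to give a recovering strategy. A *token* is a simulated state that follows $\delta$ and disappears when $\delta$ is undefined. The strategy places a token on every state and always pursues the first remaining token in a fixed order. When all tokens have disappeared, it places new ones.

Suppose that the strategy is at $p$, the pursued token is at $s$, and the input is $a$. The strategy stays if $\delta(p,a)$ is undefined. It also stays if

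$$p=c_0,\quad s\neq c_0,\quad a\ne\mathtt k\quad\text{and}\quad(s,a)\neq(c_2,\mathtt e).$$

In all other cases it follows $\delta$.

Let $w$ be an infinite word with finite optimum. Some run on $w$ is free from some time on, and if tokens are placed after that time, one of them never disappears. So the strategy eventually pursues a single token forever, and we consider only this final period.

If $w$ ends in $\mathtt k^\omega$, the cost is finite, because the strategy always follows $\delta$ on $\mathtt k$. Otherwise, by (i), the token enters $c_1$ infinitely often. There are two cases.

- *The strategy is at $c_0$ at some time.* It remains there until the token is also at $c_0$, or until both move to $c_1$ on $\mathtt e$. By (ii), one of these events occurs. From then on, the strategy moves with the token for free.
- *The strategy is never at $c_0$.* It then follows $\delta$ wherever $\delta$ is defined. At every state, $\mathtt e$ and at least one of $\mathtt f,\mathtt g$ are defined. By (iii), the strategy thus cannot remain at one state forever. From a state outside $\{c_1,c_2\}$, it would therefore reach $c_0$. So it is always in $\{c_1,c_2\}$, where all four inputs are defined, and it pays nothing.

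Hence the strategy is recovering.

*The lower bound.* Fix any strategy $\sigma$ and put $T=n(n-1)^2$. We construct the input in rounds. After $i$ rounds, $\sigma$ will have paid at least $iT$, and some run of cost at most $i$ will end in $c_1$. This holds for $i=0$. If it holds for all $i$, then $\sigma$ is not $\alpha$-competitive for any $\alpha<T$.

Round $i+1$ starts with $(\mathtt f\mathtt e)^{n/2}$. The run at $c_1$ can follow $\delta$ throughout and return to $c_1$. Alternatively, it can stay on the $h$-th $\mathtt e$, for any $1\le h\le n/2$, follow $\delta$ otherwise, and end in $c_{n+2-2h}$. We obtain $n/2+1$ *candidate* runs of cost at most $i+1$, which end in $c_1,c_2,c_4,\dots,c_n$.

Next we feed the *schedule* $(\mathtt g^n\mathtt f^n)^\omega$, whose factors $\mathtt g^n$ and $\mathtt f^n$ we call *segments*. A candidate that starts at $c_h$, with $1\le h\le n$, reads $\mathtt g$ at $c_h,\dots,c_{h+n-1}$ and $\mathtt f$ at $c_{h+n},\dots,c_{h+2n-1}$. The first list avoids $c_0$ and the second avoids $c_n$. So the schedule moves all candidates around the ring for free, and they remain at distinct states.

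As long as $\sigma$ has paid less than $T$ since the schedule began, we interrupt the schedule and send $\mathtt k$ whenever $\sigma$ is at $c_1$. A maximal block of such letters moves at most one candidate off the ring, and we discard that candidate. The others follow free self-loops.

Between two consecutive blocks, $\sigma$ travels from $d_1$ through the entire detour. Its $2n$ free steps from $d_1,\dots,d_{2n}$ alternate between $\mathtt f$ and $\mathtt g$, so they lie in distinct segments. The strategy is on the detour throughout each of the $2n-2$ segments that contain the steps from $d_2,\dots,d_{2n-1}$, and it makes exactly one free step in each of them. It therefore pays at least $2(n-1)^2$ between consecutive blocks.

After $n/2$ such passages, $\sigma$ has paid at least $T$, and no further block is started. Thus there are at most $n/2$ blocks, and some candidate survives.

It remains to see that $\sigma$ does pay $T$ eventually. Suppose not. Each block is then finite, because staying at $c_1$ is costly. After the last block, or from the start of the schedule if there is no block, $\sigma$ reads only $\mathtt f$ and $\mathtt g$ and never visits $c_1$. By (i), it makes only finitely many further free steps. So it pays infinitely often, a contradiction.

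Once $\sigma$ has paid $T$, we continue the schedule until a surviving candidate is at $c_1$. This completes the round. ∎

**Proof of Corollary 1.** The weight of a run lies between its number of costly transitions and $W$ times that number. So finiteness of the ratio does not depend on the weights, and the strategy of Theorem 1 is $WN^3$-competitive.

For the lower bound, take the automaton of $M_n$ in the partial mode. Give weight $1$ to staying at $c_2$ on $\mathtt e$, and weight $W$ to all other costly transitions. In the proof of Theorem 2, the candidates use only the former transition, while the $T$ counted payments of $\sigma$ occur on $\mathtt f$, $\mathtt g$ and $\mathtt k$. Each round thus costs $\sigma$ at least $WT$, and the surviving candidate at most $1$. ∎

**Proof of Proposition 1.** By Lemma 5, an eager strategy $\sigma$ follows $\delta$ where it is defined and stays otherwise. Its transition thus depends only on its state and the input. Suppose that $\sigma$ is recovering.

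Let $\rho$ be a run that is free on some interval. Suppose that $\sigma$ pays at two times $t<t'$ in this interval, and that the pair of states of $\sigma$ and $\rho$ is the same before both steps. Repeating the inputs at times $t,\dots,t'-1$ forever gives a stream with finite optimum on which $\sigma$ has infinite cost. This is impossible, so $\sigma$ pays at most $N^2$ on the interval.

Taking $\rho$ optimal, we obtain

$$\mathrm{cost}_\sigma(w)\le N^2(\mathrm{opt}(w)+1)+\mathrm{opt}(w).$$

Hence $\sigma$ is $(16n^2+1)$-competitive. For $n\ge18$ we have $16n^2+1<n(n-1)^2$, which contradicts Theorem 2. ∎

**Proof of Proposition 2.** Take $M_\delta$ with states $\mathbb Z\times\{0,1\}$, initial state $(1,0)$, and the following transitions.

- Both $\mathtt e$ and $\mathtt k$ send $(z,0)$ to $(-2z,0)$ and fix $(z,1)$.
- The input $\mathtt f$ sends $(z,b)$ to $(z-1,1)$ if $z>0$, and is undefined otherwise.
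- The input $\mathtt g$ sends $(z,b)$ to $(z+1,1)$ if $z<0$, and is undefined otherwise.

After the first $\mathtt f$ or $\mathtt g$ on a free path, $|z|$ never increases, and each further $\mathtt f$ or $\mathtt g$ decreases it. So a stream with finite optimum contains only finitely many of these two letters. Since $\mathtt e$ and $\mathtt k$ are defined everywhere, the eager strategy is recovering.

Now fix any strategy and any $t\ge1$. After $\mathtt e^t$, there are runs of cost at most $1$ to $((-2)^t,0)$ and to $((-2)^{t-1},0)$. Continue with $2^{t-1}$ copies of $\mathtt g$ if the strategy is at a state with $z>0$, and with $2^{t-1}$ copies of $\mathtt f$ otherwise. One of the two runs reads these letters for free, while the strategy must stay on all of them. ∎

## Appendix C. Proofs for Complexity

**Proof of Theorem 3.** *Membership.* For a finite simple rMCS, the cost automaton can be computed in exponential time by enumerating knowledge bases, inputs, sets of rules and belief sets. Whenever the automaton can be computed in exponential time, we apply to it the polynomial-time test for history-determinism of co-Büchi automata [17, 18]. By Theorem 1, this decides the problem.

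*Hardness.* Consider the following game, given by a Boolean circuit $F$. A position is a vector $x\in\{0,1\}^\ell$, initially $0^\ell$. In each round, the environment chooses a bit $y$, the controller then chooses a bit $b$, and the position becomes $F(x,y,b)$. The controller wins if $x_1$ never becomes $1$.

Deciding the winner is EXPTIME-hard, because EXPTIME equals alternating polynomial space [9]. Indeed, let $x$ encode a configuration of an alternating polynomial-space machine with binary branching that halts on all branches. Let $0^\ell$ encode the initial configuration, let $y$ and $b$ resolve universal and existential choices, let halting configurations repeat, and let $x_1$ signal rejection.

We construct a finite simple rMCS with input atoms $y$, $z$ and $\mathrm{reset}$, and with empty initial knowledge base. First modify $F$ so that it outputs $0^\ell$ when $\mathrm{reset}$ holds, and write it with NOR gates, with output gates $o_1,\dots,o_\ell$. The entries are $x_1,\dots,x_\ell$, $b$, $h$, $\mathrm{guess}$, $\mathrm{clash}$ and the gates.

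For each gate $o$, whose arguments are represented by context or input atoms $A$ and $A'$, we use the rule $\mathsf{add}(o)\leftarrow\mathbf{not}\ A,\ \mathbf{not}\ A'$. We add, for $1\le i\le\ell$,

$$\begin{aligned}
\mathsf{add}(b)&\leftarrow1{:}b. & \mathsf{add}(h)&\leftarrow1{:}h.\\
\mathbf{next}(\mathsf{add}(x_i))&\leftarrow1{:}o_i. & \mathbf{next}(\mathsf{rm}(x_i))&\leftarrow\mathbf{not}\ 1{:}o_i.\\
\mathbf{next}(\mathsf{add}(\mathrm{guess}))&\leftarrow1{:}h. & \mathbf{next}(\mathsf{rm}(\mathrm{guess}))&\leftarrow\mathbf{not}\ 1{:}h.
\end{aligned}$$

Finally, we add

$$\begin{aligned}
\mathsf{add}(\mathrm{clash})&\leftarrow1{:}x_1,\ 1{:}\mathrm{guess},\ \mathbf{not}\ 1{::}z,\ \mathbf{not}\ 1{::}\mathrm{reset},\ \mathbf{not}\ 1{:}\mathrm{clash}.\\
\mathsf{add}(\mathrm{clash})&\leftarrow1{:}x_1,\ \mathbf{not}\ 1{:}\mathrm{guess},\ 1{::}z,\ \mathbf{not}\ 1{::}\mathrm{reset},\ \mathbf{not}\ 1{:}\mathrm{clash}.
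\end{aligned}$$

In every mode, a reachable knowledge base is a subset of $\{x_1,\dots,x_\ell,\mathrm{guess}\}$, so it encodes a position and a guessed bit. There is no equilibrium exactly if $x_1=1$, the guessed bit differs from $z$, and $\mathrm{reset}$ is absent. Otherwise there is one equilibrium for each choice of truth values for $b$ and $h$. The corresponding step stores $h$ as the new guess, and stores the position $F(x,y,b)$, or $0^\ell$ on a reset.

The system is strongly consistent. Initially $x_1=0$, and with hindsight $h$ can always be chosen as the next value of $z$. Thus $\mathrm{opt}(w)=0$ for all $w$.

If the controller wins the game, then following a winning strategy, and restarting it at each reset, never requires an intervention. The ratio is then $1$.

Otherwise, the environment can force $x_1=1$ in finitely many rounds. Fix any strategy $\sigma$ for the rMCS. Send $\mathrm{reset}$, and then play the winning strategy of the environment, always choosing $z$ different from the stored guess, until $\sigma$ intervenes. This must happen: as long as $\sigma$ takes only ordinary steps, beginning with the reset, it produces a play of the game, and once $x_1=1$ there is no equilibrium. Repeating this procedure forever gives a stream with optimum $0$ on which $\sigma$ has infinite cost. So no strategy is recovering, and the ratio is infinite. ∎
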